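# Partial seeding beyond submodularity: a dichotomy for threshold distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimum partial seeding problem, a node of a weighted network becomes active when the weight of its active in-neighbors reaches its threshold. The goal is to activate $k$ of the $n$ nodes, in expectation, with as few seeds as possible. Good approximations are known when the thresholds are independent with a concave distribution function, because the influence is then submodular. For predetermined thresholds, even a single time slot leads to the minimum partial set multi-cover problem. We show that, when a small loss in coverage is allowed, the dividing line is not concavity.

Call a distribution function $F$ star-shaped if $F(x)/x$ is nonincreasing. For independent star-shaped thresholds on any directed network, we give a randomized polynomial-time algorithm that reaches influence $(1-\varepsilon)k$ with at most $\lceil opt/\varepsilon\rceil$ seeds. We also obtain a $(1/2-\varepsilon)$-approximation for influence maximization. Over the class of all star-shaped distributions, the underlying trade-off between seeds and influence is NP-hard to improve.

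Conversely, for every fixed $F$ that is not star-shaped, there is an $\varepsilon>0$ such that reaching $(1-\varepsilon)k$ with $2^{(\log n)^{1-\delta}}opt$ seeds is NP-hard for every $\delta>0$. This converse allows arbitrary nonnegative weights. It also holds for normalized weights if $F(1)=1$ and $F(x)>x$ at points arbitrarily close to 1.

**Keywords** Partial seeding · Partial set multi-cover · Threshold model · Cross-monotone sharing · Approximation algorithm

## 1 Introduction

This paper is about the following problem.

**Definition 1.1** (*Minimum Partial Seeding (MinPS)*) An instance consists of a set $V$ of $n\ge2$ nodes, a weight $w_{uv}\ge0$ for each ordered pair of distinct nodes, a distribution function $F_v$ for each node, and a number $k\in[1,n]$. After a seed set $S\subseteq V$ is chosen, every node $v$ independently draws a threshold $r_v\in(0,\infty]$ with $\Pr[r_v\le x]=F_v(x)$. The seeds are active. Any other node $v$ becomes active, and stays so, once its *load* $\sum_{u\text{ active}}w_{uv}$ is at least $r_v$. The *influence* $\sigma(S)$ is the expected number of nodes that eventually become active. MinPS asks for a smallest $S$ with $\sigma(S)\ge k$. The minimum size is denoted by $opt$.

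The weights are *normalized* if $\sum_u w_{uv}\le1$ for every $v$. An *$(\alpha,1-\varepsilon)$-approximation* returns at most $\alpha\cdot opt$ seeds with influence at least $(1-\varepsilon)k$. The companion problem of maximizing $\sigma(S)$ for a given number of seeds is *influence maximization*.

Ran, Shi, Tang and Zhang (2020) motivate their study of the minimum partial set multi-cover problem (MinPSMC) by contrasting two cases. With uniformly random thresholds, $\sigma$ is submodular and seeding is well understood. With predetermined thresholds, seeding is very hard. They therefore restrict the process to one time slot, which leads to MinPSMC, and they show that MinPSMC still inherits the hardness of the densest subgraph problem.

Instead of restricting time, we ask which threshold distributions make partial seeding tractable. The answer is given by the following property.

**Definition 1.2** (*Star-shaped*) A distribution function $F$ is *star-shaped* if $F(x)/x$ is nonincreasing on $(0,\infty)$.

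Concavity requires decreasing marginal returns, whereas this condition requires only decreasing average returns. For example, let $F_0$ describe a population in which half of the thresholds are uniform on $[0,0.1]$ and half are uniform on $[0.5,1]$. Then $F_0$ is star-shaped. A node with three in-neighbors of weight $1/4$ is activated by one, two and three of them with probabilities $1/2$, $1/2$ and $3/4$. So $\sigma$ is not submodular, and a seed whose marginal gain at a node is zero can become useful there later.

Replacing $F_0$ by its concave envelope does not preserve the influence up to a constant. On a path with weights $1/2$, the two distributions transmit with probabilities $1/2$ and $13/18$ per edge, so the error grows exponentially with the length of the path.

### 1.1 Related works

Kempe et al. (2003) proved that $\sigma$ is submodular for uniform thresholds and normalized weights. Mossel and Roch (2010) extended this to all networks with monotone submodular local activation functions, which covers every concave $F$. The greedy algorithm then gives ratio $1-1/e-\varepsilon$ for influence maximization and an $(O(\log(1/\varepsilon)),1-\varepsilon)$-approximation for MinPS; see Goyal et al. (2013).

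For predetermined thresholds, Chen (2009) proved a lower bound of $2^{\log^{1-\varepsilon}n}$ for activating all nodes, unless NP has quasi-polynomial time algorithms. For MinPSMC, Ran et al. (2020) obtained ratio $O(\sqrt n)$ with bounded requirements and frequencies. Ran et al. (2021) removed these restrictions at the price of logarithmic factors, and Shi et al. (2018) gave a bicriteria algorithm. These algorithms concern one time slot.

Between the two cases, the known results on general networks are mostly negative. Schoenebeck and Tao (2019) proved polynomial hardness of influence maximization for activation functions that are submodular except that the second active neighbor contributes more than the first. Li et al. (2017) proved hardness for almost submodular functions. They also gave an algorithm whose ratio decays exponentially in the number of nonsubmodular nodes. We know of no earlier constant-factor guarantee that holds on all networks for a fixed nonconcave threshold distribution.

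Our algorithm builds on three existing ideas.

- Cross-monotone sharing comes from cooperative game theory (Sprumont 1990; Moulin and Shenker 2001).
- Welfare bounds for no-regret play go back to Vetta (2002), Blum et al. (2008) and Roughgarden (2015).
- The closest precedent for our sharing theorem is due to Goyal and Kearns (2012). They studied two competing products under an update schedule, with an adopting node choosing a product in proportion to its neighbors' choices. To bound the price of anarchy, they showed by a coupling that a competitor can only lower a firm's share.

Our networks have cycles and persistent thresholds, and we use a different attribution, based on deleting nodes. The resulting formula extends the expansion over simple paths that is known for uniform thresholds (Goyal et al. 2011).

### 1.2 Our contribution

We prove the following results.

- (i) Suppose that all $F_v$ are star-shaped and can be sampled efficiently. For every $m$, we find in randomized polynomial time a set $S$ of at most $m$ seeds such that
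$$\sigma(S)\ge\Big(\frac{m}{m+|B|}-\varepsilon\Big)\sigma(B)\qquad\text{for all } B\subseteq V .$$
This gives ratio $1/2-\varepsilon$ for influence maximization, and influence $(1-\varepsilon)k$ with $\lceil opt/\varepsilon\rceil$ seeds. The key step is a local-to-global theorem: if every local activation function has a cross-monotone sharing, then so does $\sigma$.
- (ii) For every fixed $F$ that is not star-shaped, there is an $\varepsilon>0$ such that $(2^{(\log n)^{1-\delta}},1-\varepsilon)$-approximation is NP-hard for every $\delta>0$. The weights may be taken normalized if $F(1)=1$ and $F(x)>x$ at points arbitrarily close to 1. This includes every distribution supported in $(0,x_0]$ with $x_0<1$.
- (iii) The fraction $m/(m+|B|)$ in (i) is NP-hard to improve over the class of star-shaped distributions, for every fixed rational value of $m/|B|\ge1$. This holds even with normalized weights.

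Results (i) and (ii) give a dichotomy.

**Corollary 1.3** *Assume $NP\not\subseteq BPP$. Let all thresholds follow a fixed, efficiently samplable distribution $F$, and allow arbitrary nonnegative weights. Then MinPS has a randomized polynomial-time $(O_\varepsilon(1),1-\varepsilon)$-approximation for every $\varepsilon>0$ if and only if $F$ is star-shaped.*

Section 2 collects definitions and tools. Section 3 proves (ii), Sect. 4 proves (i), and Sect. 5 proves (iii). Section 6 describes what remains open.

## 2 Preliminaries

The algorithm works in the general threshold model of Kempe et al. (2003). We write $X+v$ for $X\cup\{v\}$.

**Definition 2.1** (*Threshold network*) Every node $v$ has a monotone function $f_v:2^V\to[0,1]$ with $f_v(\emptyset)=0$, and an independent uniform variable $\theta_v\in(0,1]$. For disjoint sets $S,D\subseteq V$, the *closure* $\mathrm{cl}_D(S)$ is obtained from $X=S$ by repeatedly adding a node $v\notin X\cup D$ with $\theta_v\le f_v(X)$. The influence is $\sigma(S)=\mathbb E|\mathrm{cl}_\emptyset(S)|$.

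The nodes of $D$ are regarded as deleted. Definition 1.1 is the case $f_v(X)=F_v(w_v(X))$, where $w_v(X)=\sum_{u\in X}w_{uv}$.

The closure is the smallest set $X$ with $S\subseteq X\subseteq V\setminus D$ such that $\theta_v>f_v(X)$ for all $v\notin X\cup D$. Hence it has the following properties.

- (C1) It grows with $S$ and shrinks as $D$ grows.
- (C2) If $R\subseteq \mathrm{cl}_D(S)$, then $\mathrm{cl}_D(S\cup R)=\mathrm{cl}_D(S)$.
- (C3) It does not depend on $\theta_v$ for $v\in S\cup D$.

**Definition 2.2** (*Cross-monotone sharing*) A *cross-monotone sharing* of a set function $f$ assigns a number $\xi(u,X)\ge0$ to every $u\in X\subseteq V$, so that
$$\sum_{u\in X}\xi(u,X)=f(X),\qquad \xi(u,X)\ge\xi(u,Y)\quad\text{whenever } u\in X\subseteq Y .$$

**Example 2.3** If $F_v$ is star-shaped, then $F_v(w_v(X))$ has the cross-monotone sharing
$$\xi_v(u,X)=w_{uv}\,\frac{F_v(w_v(X))}{w_v(X)},$$
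with value 0 when $w_v(X)=0$. Every monotone submodular $f$ with $f(\emptyset)=0$ also has one: fix an order of $V$ and give $u$ its marginal contribution to the elements of $X$ that precede it.

We use three known results.

**Theorem 2.4** (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) *Let $g_1,\dots,g_R\in[0,n]^V$ and $\eta=\sqrt{8\ln n/R}$. Let $\mu_j$ be the distribution on $V$ with $\mu_j(b)$ proportional to $\exp\big(\frac{\eta}{n}\sum_{i<j}g_i(b)\big)$. Then for every $b\in V$,*
$$\sum_{j=1}^R g_j(b)\le\sum_{j=1}^R\langle\mu_j,g_j\rangle+n\sqrt{(R/2)\ln n}.$$

**Theorem 2.5** (Dinur and Safra 2004) *For every $\delta>0$, it is NP-hard to approximate within $2^{(\log N)^{1-\delta}}$ the minimum number of true inputs that satisfy a given monotone AND/OR circuit of size $N$.*

A *label cover* instance is a biregular bipartite graph $(U,Z,E)$ with alphabets $\Sigma,\Gamma$ and a map $\pi_{uz}:\Sigma\to\Gamma$ on each edge. Labels $a\in\Sigma$ for $u$ and $y\in\Gamma$ for $z$ satisfy the edge $uz$ if $\pi_{uz}(a)=y$.

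**Theorem 2.6** (Raz 1998; see Feige 1998 for regularity) *For every $\gamma>0$ there are alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish satisfiable label cover instances from those in which every labeling satisfies at most a $\gamma$ fraction of the edges.*

## 3 Lower bound for distributions that are not star-shaped

**Theorem 3.1** *Let $F$ be a threshold distribution that is not star-shaped. There are constants $0<p'<p<1$ such that the following task is NP-hard for every $\delta>0$: given an acyclic MinPS instance with all $F_v=F$ and $k=pn$, find at most $2^{(\log n)^{1-\delta}}opt$ seeds with influence at least $p'n$. If $F(1)=1$ and $F(x)>x$ at points arbitrarily close to 1, this holds with normalized weights.*

The idea is that a line through the origin crosses the graph of $F$ so as to create two stable levels of activity. Large layers of nodes then act as reliable logic gates, as in von Neumann's (1956) multiplexing. No continuity of $F$ is assumed.

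Fix $0<x'<x''$ with $F(x')/x'<F(x'')/x''$.

**Lemma 3.2** *For almost every $\lambda$ between $F(x')/x'$ and $F(x'')/x''$, there are numbers $0\le\ell<c<h\le1/\lambda$ such that $T=F/\lambda$ has the following properties.*

- *(a) $T(x)-x$ is at most a negative constant on each compact subset of $(\ell,c)$, and at least a positive constant on each compact subset of $(c,h)$.*
- *(b) $T(x)<x$ for all $x>h$ close enough to $h$. If $\ell>0$, then $T(x)>x$ for all $x<\ell$ close enough to $\ell$.*

*Proof* Fill the jumps in the graph of $F$ with vertical segments, and parametrize the resulting curve by $\tau=x+y\in(0,\infty)$. Both coordinates are nondecreasing and 1-Lipschitz in $\tau$, and $x>0$. So $\psi(\tau)=y/x$ is locally Lipschitz.

By Banach's indicatrix theorem (Banach 1925), a continuous function of bounded variation on a compact interval takes almost every value finitely often. Thus, for almost every $\lambda$, the zeros of $\psi-\lambda$ have no accumulation point in $(0,\infty)$. Discard also the countably many values that $\psi$ takes at strict local extrema. Then $\psi-\lambda$ changes sign at every zero.

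This function is negative at $(x',F(x'))$, positive at $(x'',F(x''))$, and negative when $x>1/\lambda$. Take a zero at which the sign changes from negative to positive, and let $c$ be its abscissa. Let $h$ be the abscissa of the next zero. Let $\ell$ be the abscissa of the previous zero, or 0 if there is none.

At a zero we have $x=\tau/(1+\lambda)$ and $\lambda x=y\le1$. Hence $\ell<c<h\le1/\lambda$. The part of the curve over a compact subset of $(\ell,c)$ or $(c,h)$ is compact and avoids the line $y=\lambda x$, which gives (a). The sign changes at the two outer zeros give (b). □

**Lemma 3.3** *For every $0<\eta<\frac12\min\{c-\ell,h-c\}$ there are $\nu>0$ and an integer $d$ with the following property. Let $x_1,x_2,\dots$ be nonnegative numbers with $|x_{j+1}-T(x_j)|\le\nu$.*

- *If $x_1\in[c+\eta,h-\eta]$, then $|x_j-h|\le\eta$ for all $j>d$.*
- *If $x_1\in[\ell+\eta,c-\eta]$, then $|x_j-\ell|\le\eta$ for all $j>d$.*

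*Proof* Choose $\gamma>0$ such that $T(x)\ge x+2\gamma$ on $[c+\eta,h-\eta]$. Choose $h'\in(h,h+\eta)$ with $T(h')<h'$, and let $\nu\le\min\{\gamma,h'-T(h')\}$. Since $T$ is nondecreasing, induction gives
$$c+\eta\le x_j\le h',\qquad x_{j+1}\ge\min\{x_j,h-\eta\}+\gamma .$$
So any $d\ge h/\gamma$ proves the first statement. The second is symmetric, with the bound $x_j\ge0$ replacing (b) when $\ell=0$. Take the smaller $\nu$ and the larger $d$ of the two cases. □

*Proof of Theorem 3.1* Fix $\lambda,\ell,c,h$ as in Lemma 3.2 and put $\Delta=h-\ell$. Choose $\alpha\in(0,1]$ with
$$3\alpha\Delta\le\min\{c-\ell,h-c\},\qquad 2\alpha h\le c,\qquad c+2\alpha/\lambda\le1/\lambda. \tag{1}$$
Let $\eta=\alpha\Delta/8$, and take $\nu$ and $d$ from Lemma 3.3.

Consider a monotone circuit with $N$ inputs and gates in total. We may assume that $N$ is large, that the output is a gate, and that every gate has two children.

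The network has a *source* $o$ and a node $z_g$ for each input $g$. These nodes have no incoming weight. For each input or gate $g$, it also has a *column* of $d$ layers with $M=N^2$ nodes each. The output column has one additional last layer of $N^4$ nodes, called the *audience*.

The *level* of a layer is its fraction of active nodes divided by $\lambda$. Let $y_g$ be the level of the last layer of column $g$. Within a column, each node of a layer sends weight $1/(\lambda M)$ to each node of the next layer. The load of the next layer is therefore the level of the previous one.

The weights into the first layer of column $g$ are set so that, when $o$ is active, its load is
$$\begin{cases} c-\alpha\Delta/2+\alpha\Delta\cdot\mathbf 1[z_g\text{ is active}], & g\text{ is an input},\\ c+\alpha(y_{g'}+y_{g''}-2\ell-\Delta/2), & g=g'\vee g'',\\ c+\alpha(y_{g'}+y_{g''}-2\ell-3\Delta/2), & g=g'\wedge g''. \end{cases} \tag{2}$$
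The constant term is the weight from $o$. Each node in the last layer of a child sends weight $\alpha/(\lambda M)$. By (1), all weights are nonnegative, and every node receives total weight at most $1/\lambda$.

Only finitely many constants occur in these weights. Round them down to nonnegative rationals so that no load changes by more than $\min\{\eta,\nu/3\}$.

**Claim** *Let $o\in S$ and $|S|\le N$, and set input $g$ to true exactly when $z_g\in S$. With probability $1-o(1)$, every true $g$ has $|y_g-h|\le\eta$ and every false $g$ has $|y_g-\ell|\le\eta$.*

The network is acyclic, so the thresholds in a layer are independent of its common load $x$. By Hoeffding's inequality, the fraction of them that are at most $x$ is within $\lambda\nu/3$ of $F(x)$, except with probability $2\exp(-2M\lambda^2\nu^2/9)$. With probability $1-o(1)$ this holds in all $O(N)$ layers. Seeds inside a layer change its level by at most $N/(\lambda M)\le\nu/3$.

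Now list the loads of the layers of a column in order, followed by $y_g$. Including the rounding error, this sequence satisfies the hypothesis of Lemma 3.3.

Proceed by induction through the circuit. If the claim holds for the children of $g$, then (2) differs from $c$ by an amount between $2\eta$ and $16\eta$. It exceeds $c$ exactly when $g$ is true. The same holds for an input. By (1), $\min\{c-\ell,h-c\}\ge24\eta$. So even after rounding, the first load lies in the appropriate interval of Lemma 3.3. The claim follows.

The audience contains all but $O(N^3)=o(n)$ nodes. Choose rationals $p',p$ with
$$\lambda(\ell+\eta)<p'<p<\lambda(h-\eta).$$
If the circuit is satisfied by $s$ true inputs, the claim gives $opt\le s+1\le2s$.

Conversely, suppose $\sigma(S)\ge p'n$. If $|S|<N$, the claim applied to $S+o$ shows that $\{g:z_g\in S\}$ satisfies the circuit. If $|S|\ge N$, set all inputs to true. In both cases we obtain a satisfying assignment with at most $|S|$ true inputs. As $n=O(N^4)$, Theorem 2.5, applied with a smaller $\delta$, proves the hardness.

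It remains to treat normalized weights, for which it suffices to have $\lambda>1$. This can be arranged whenever $F(x'')>x''$. Otherwise $F(x')<x'$. Moreover $x'<1$, because $F(x)/x=1/x$ decreases on $[1,\infty)$. By the additional hypothesis, we may then replace $x''$ by a point of $(x',1)$ at which $F(x)>x$. □

## 4 Sharing algorithm

In this section, each $f_v$ has a cross-monotone sharing $\xi_v$.

### 4.1 Shares of the influence

We attribute each active node to one seed by walking backwards from it. Before each step, we delete the nodes visited so far and recompute the whole cascade. The following observation shows that the walk cannot get stuck.

**Lemma 4.1** *Let $v\notin S\cup D$. Then $v\in\mathrm{cl}_D(S)$ if and only if $\theta_v\le f_v(\mathrm{cl}_{D+v}(S))$.*

*Proof* Put $X=\mathrm{cl}_{D+v}(S)$, so $X\subseteq\mathrm{cl}_D(S)$. If $\theta_v\le f_v(X)$, then $v\in\mathrm{cl}_D(S)$ by monotonicity of $f_v$. Otherwise no node outside $X\cup D$ can be added to $X$. Hence $\mathrm{cl}_D(S)=X$, which does not contain $v$. □

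**Definition 4.2** (*Trace*) Fix $S$ and $\theta$. The *trace* of an active node $v_0\in\mathrm{cl}_\emptyset(S)$ is the following random sequence. Suppose $v_0,\dots,v_i$ have been chosen. If $v_i\in S$, stop. Otherwise compute
$$X_i=\mathrm{cl}_{\{v_0,\dots,v_i\}}(S),$$
and choose $v_{i+1}=u\in X_i$ with probability $\xi_{v_i}(u,X_i)/f_{v_i}(X_i)$.

Write $D_i=\{v_0,\dots,v_{i-1}\}$. The procedure maintains $v_i\in\mathrm{cl}_{D_i}(S)$. If $v_i\notin S$, Lemma 4.1 then gives $f_{v_i}(X_i)\ge\theta_{v_i}>0$, so the next step is well defined. The nodes of a trace are distinct, and hence it ends at a seed. For star-shaped thresholds, each step simply picks $u\in X_i$ with probability proportional to $w_{uv_i}$.

For $b\in S$, let $\chi(b,S)$ be the expected number of active nodes whose trace ends at $b$. The next lemma computes the probability of each trace.

**Lemma 4.3** *Let $P=(v_0,\dots,v_q)$ be a sequence of distinct nodes with $v_q\in S$ and $v_0,\dots,v_{q-1}\notin S$. For $i<q$, define*
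$$Y_i=\mathrm{cl}_{D_{i+1}}\big(S\cup\{v_{i+1},\dots,v_q\}\big).$$
*Then the probability that $v_0$ is active and has trace $P$ equals*
$$\mathbb E\prod_{i=0}^{q-1}\xi_{v_i}(v_{i+1},Y_i). \tag{3}$$

*Proof* Put $X_i=\mathrm{cl}_{D_{i+1}}(S)$, and consider two events determined by $\theta$:
$$\mathcal E=\{v_i\in\mathrm{cl}_{D_i}(S)\text{ for all }i\le q\},\qquad \mathcal E'=\{\theta_{v_i}\le f_{v_i}(Y_i)\text{ for all }i<q\}.$$
The trace can equal $P$ only on $\mathcal E$.

Fix $i<q$, and suppose that $v_j\in\mathrm{cl}_{D_j}(S)$ for all $j>i$. By (C1), all these nodes lie in $X_i$. By (C2), $X_i=Y_i$. Lemma 4.1 now shows that $v_i\in\mathrm{cl}_{D_i}(S)$ if and only if $\theta_{v_i}\le f_{v_i}(Y_i)$. Since $v_q\in S$, downward induction on $i$ gives $\mathcal E=\mathcal E'$. It also shows that $X_i=Y_i$ for all $i<q$ on this event.

Conditional on $\theta$, the required probability is therefore
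$$\prod_{i=0}^{q-1}\mathbf 1[\theta_{v_i}\le f_{v_i}(Y_i)]\;\frac{\xi_{v_i}(v_{i+1},Y_i)}{f_{v_i}(Y_i)}, \tag{4}$$
where a factor with denominator 0 is read as 0. In that case the corresponding factor of (3) is also 0.

In the definition of each $Y_i$, every node of $P$ is either deleted or a seed. By (C3), none of the sets $Y_i$ depends on $\theta_{v_0},\dots,\theta_{v_{q-1}}$. Integrating (4) over these independent uniform variables cancels every denominator. This proves (3). □

**Theorem 4.4** *If every $f_v$ has a cross-monotone sharing, then $\chi$ is a cross-monotone sharing of $\sigma$.*

*Proof* Every active node is attributed to exactly one seed, so $\sum_{b\in S}\chi(b,S)=\sigma(S)$.

Let $b\in S\subseteq S'$. The number $\chi(b,S')$ is a sum of terms (3), one for each sequence $P$ that ends at $b$ and otherwise avoids $S'$. Every such $P$ also occurs in the sum for $\chi(b,S)$. By (C1), passing from $S$ to $S'$ can only enlarge each $Y_i$. So every factor in (3) can only decrease, and $\chi(b,S')\le\chi(b,S)$. □

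For $A\subseteq V$, define the *entry share* of a node $b$ by
$$G_A(b)=\begin{cases}\chi(b,A+b),& b\notin A,\\ 0,& b\in A.\end{cases}$$
Entry shares take the place of marginal gains. The next lemma shows that they bound the gain from any additional set, and that they are small on average.

**Lemma 4.5**

- *(a) For all $A,B\subseteq V$, we have $\sigma(A\cup B)\le\sigma(A)+\sum_{b\in B}G_A(b)$.*
- *(b) Let $a_1,\dots,a_m$ be independent samples from a distribution $\mu$ on $V$. Put $A=\{a_1,\dots,a_{m-1}\}$ and $S=A+a_m$. Then $m\,\mathbb E\langle\mu,G_A\rangle\le\mathbb E\,\sigma(S)$.*

*Proof* By Theorem 4.4,
$$\sigma(A\cup B)=\sum_{u\in A\cup B}\chi(u,A\cup B)\le\sum_{a\in A}\chi(a,A)+\sum_{b\in B\setminus A}\chi(b,A+b),$$
which is (a).

For (b), let $I_i$ indicate that $a_i$ differs from all the other samples. Then $\mathbb E\langle\mu,G_A\rangle=\mathbb E[I_m\chi(a_m,S)]$. By symmetry among the samples,
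$$m\,\mathbb E\langle\mu,G_A\rangle=\mathbb E\sum_{i=1}^m I_i\,\chi(a_i,S)\le\mathbb E\sum_{a\in S}\chi(a,S)=\mathbb E\,\sigma(S).\qquad\square$$

### 4.2 The algorithm

We assume that thresholds can be sampled, and that activation tests and trace steps can be performed, in polynomial time. For star-shaped thresholds, only the ability to sample from each $F_v$ is needed.

Algorithm 1 maintains a distribution on the nodes and moves it towards nodes with large entry shares.

---

**Algorithm 1** $Share(m,\delta)$

**Input:** A threshold network with cross-monotone sharings, an integer $m\ge1$, and $\delta\in(0,1)$.

**Output:** A set of at most $m$ seeds.

1. Set $R\leftarrow\lceil n^2\ln n/\delta^2\rceil$ and $\eta\leftarrow\sqrt{8\ln n/R}$. Let $\mu_1$ be uniform on $V$.
2. For $j=1,\dots,R$:
   - (a) Draw $a_1,\dots,a_m$ independently from $\mu_j$. Set $A_j\leftarrow\{a_1,\dots,a_{m-1}\}$ and $S_j\leftarrow A_j+a_m$.
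   - (b) For each $b\notin A_j$, sample fresh thresholds, run the cascade from $A_j+b$, and sample a trace of every active node. Let $g_j(b)$ be the number of traces ending at $b$. For $b\in A_j$, set $g_j(b)\leftarrow0$.
   - (c) Let $\mu_{j+1}(b)$ be proportional to $\mu_j(b)\exp(\eta g_j(b)/n)$.
3. Output $S_j$ for a uniformly random $j\in\{1,\dots,R\}$.

---

A trace needs at most $n$ closure computations. So the algorithm performs $O(Rn^3)$ of them, and its running time is polynomial in the input size, $m$ and $1/\delta$.

### 4.3 Performance analysis

**Theorem 4.6** *Suppose that every $f_v$ has a cross-monotone sharing and that the computational assumption of Sect. 4.2 holds. Given $m\ge1$ and $\varepsilon\in(0,1)$, one can find, in time polynomial in the input size and $1/\varepsilon$, a set $S$ with $|S|\le m$ such that, with high probability,*
$$\sigma(S)\ge\Big(\frac{m}{m+|B|}-\varepsilon\Big)\sigma(B)\qquad\text{for all }B\subseteq V .$$

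*Proof* If $m\ge n$, output $V$. Otherwise run Algorithm 1 with $\delta=\varepsilon/4$. The expected influence of its output is
$$\bar\sigma=\frac1R\sum_{j=1}^R\mathbb E\,\sigma(S_j).$$

Conditional on $\mu_j$ and $A_j$, the vector $g_j\in[0,n]^V$ has expectation $G_{A_j}$. Take expectations in Theorem 2.4 and apply Lemma 4.5(b), conditionally on each $\mu_j$. For every node $b$, this gives
$$\frac1R\sum_j\mathbb E\,G_{A_j}(b)\le\frac1R\sum_j\mathbb E\langle\mu_j,G_{A_j}\rangle+\delta\le\frac{\bar\sigma}{m}+\delta. \tag{5}$$

Let $B$ be nonempty. By Lemma 4.5(a) and monotonicity of $\sigma$,
$$\sigma(B)\le\sigma(S_j)+\sum_{b\in B}G_{A_j}(b).$$
Averaging and using (5), we obtain $\sigma(B)\le\bar\sigma+|B|(\bar\sigma/m+\delta)$. Since $|B|\le\sigma(B)$,
$$\bar\sigma\ge\Big(\frac m{m+|B|}-\delta\Big)\sigma(B). \tag{6}$$

The influence of the output lies in $[1,n]$. So one run attains at least $\bar\sigma-\delta$ with probability at least $\delta/n$. Repeat the algorithm $O(n\log n/\delta)$ times, estimate the influence of each output within $\pm\delta$ by simulation, and keep the best one. With high probability its influence is at least $\bar\sigma-3\delta$. Combining this with (6) and $\sigma(B)\ge1$ proves the theorem. □

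**Corollary 4.7** *For independent, efficiently samplable, star-shaped thresholds, influence maximization has a randomized polynomial-time $(1/2-\varepsilon)$-approximation. For MinPS, one can find in randomized polynomial time at most $\lceil opt/\varepsilon\rceil$ seeds with influence at least $(1-\varepsilon)k$.*

*Proof* Example 2.3 provides the sharings. The first statement is the case $|B|=m$ of Theorem 4.6.

For the second, apply Theorem 4.6 with error $\varepsilon^2/4$ for $m=1,2,\dots$, and estimate each influence within $\pm\varepsilon^2/8$. Stop when the estimate is at least $(1-\varepsilon+\varepsilon^2/8)k$. The returned set then has influence at least $(1-\varepsilon)k$. For $m=\lceil opt/\varepsilon\rceil$, the true influence is at least
$$\Big(\frac1{1+\varepsilon}-\frac{\varepsilon^2}4\Big)k\ge\Big(1-\varepsilon+\frac{\varepsilon^2}4\Big)k .$$
So the procedure stops no later than at this value of $m$. □

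Corollary 1.3 follows from Corollary 4.7 and Theorem 3.1, the latter with $\varepsilon=1-p'/p$.

**Remark 4.8** If no loss in coverage is allowed, MinPS with the distribution $F_0$ contains the restricted MinPSMC problem of Ran et al. (2020). That problem asks for the fewest vertices of a graph $(W,E)$ that induce $k_0$ edges.

Take a source, the nodes of $W$, and $M>4(|W|+2)$ nodes for each edge. Each edge node receives weight $1/4$ from the source and from each endpoint. With the source active, it is activated with probability $3/4$ if both endpoints are seeds, and with probability $1/2$ otherwise. Put $k=M(|E|/2+k_0/4)$. The source together with any solution reaches $k$. Conversely, a set of at most $|W|+1$ seeds reaches $k$ only if its vertices induce $k_0$ edges.

## 5 Optimality of the trade-off

**Theorem 5.1** *For every rational $\rho\ge1$ and every $\varepsilon>0$, there is a continuous, piecewise linear, star-shaped $F$ with the following property. Given an acyclic network with normalized weights and all $F_v=F$, and numbers $s,k$, it is NP-hard to distinguish between these cases:*

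- *(Yes) Some $s$ seeds have influence at least $k$.*
- *(No) Every set of at most $\rho s$ seeds has influence less than $\big(\frac{\rho}{\rho+1}+\varepsilon\big)k$.*

The proof uses random subsets of labels, as in Feige (1998). It also uses tuples of vertices, as in Moshkovitz (2014), to prevent seeds from concentrating in one part of the instance.

*Proof* Choose an integer $C>\rho$ and a rational $\delta>0$ such that
$$\frac{\rho+2\delta}{(\rho+1)(1-1/C)}<\frac\rho{\rho+1}+\varepsilon, \tag{7}$$
and put $t=\rho/C$. Choose a small rational $\beta\in(0,t)$ and a large integer $\Lambda$. Then choose a large integer $J$ and a small $\gamma>0$, so that
$$\rho\beta+\frac\rho J+\frac\rho\Lambda+\Lambda\sqrt{\gamma+1/J}\le\frac\delta C. \tag{8}$$
Define
$$F(x)=\min\big\{1,\max\{x,\min\{t,tx/\beta\}\}\big\}.$$
Dividing by $x$ shows that $F$ is star-shaped. Also $F(\beta)=t$, $F(1)=1$, and $F(x)\le t+(x-t)_+$.

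Take a label cover instance from Theorem 2.6 with parameter $\gamma$, and let $s=|U|^J$. For $z\in Z$, let $I_z$ be the set of pairs $(\mathbf u,i)\in U^J\times[J]$ such that $u_i$ is adjacent to $z$. By biregularity, all sets $I_z$ have the same size. If $z$ and then $(\mathbf u,i)\in I_z$ are chosen uniformly, then $\mathbf u$ is uniform and $u_iz$ is a uniform edge.

Let $\varphi$ range over all maps $\Gamma\to[C]$. The network has three layers.

- There is a *candidate* $(\mathbf u,\mathbf a)$ for each element of $U^J\times\Sigma^J$.
- There is a *relay* $(z,\varphi,\mathbf u,i)$ for each $z$, $\varphi$ and $(\mathbf u,i)\in I_z$. It receives weight 1 from each candidate $(\mathbf u,\mathbf a)$ with $\varphi(\pi_{u_iz}(a_i))=1$. There are at least $Js$ relays.
- There are $M$ *outputs* for each pair $(z,\varphi)$. Each receives weight $1/|I_z|$ from every relay of that pair, and weight $\beta/s$ from every candidate.

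Let $Q$ be the number of outputs. Take $M$ polynomially large, so that $\rho s$ plus the number of candidates and relays is at most $\delta Q/C$. Set
$$k=(\rho+1)(1-1/C)\,Q/C .$$

**Claim 1** *If the label cover instance is satisfiable, then $s$ seeds reach influence $k$.*

For each $\mathbf u$, seed the candidate given by a satisfying labeling. Every output has load at least $\beta$. If $\varphi$ maps the label of $z$ to 1, then all relays of $(z,\varphi)$ are active, and the load of its outputs is at least 1. This happens for a $1/C$ fraction of the maps $\varphi$. The influence is thus at least $(1/C+(1-1/C)t)Q\ge k$.

**Claim 2** *If no labeling satisfies more than a $\gamma$ fraction of the edges, then every $S$ with $|S|\le\rho s$ has $\sigma(S)\le(\rho+2\delta)Q/C$.*

Call $\mathbf u$ *heavy* if more than $\Lambda$ of its candidates are seeds. Let $L(\mathbf u)=\{\mathbf a:(\mathbf u,\mathbf a)\in S\}$ if $\mathbf u$ is not heavy, and $L(\mathbf u)=\emptyset$ otherwise.

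Three contributions to the load of an output are small on average over $(z,\varphi)$:

- the direct weights from candidates give at most $\rho\beta$;
- seeded relays give at most $\rho/J$;
- relays of heavy tuples give at most $\rho/\Lambda$.

The remaining load is at most
$$Y_{z,\varphi}=\sum_{y\in\Gamma}q_z(y)\,\mathbf 1[\varphi(y)=1],\qquad q_z(y)=\mathbb E_{(\mathbf u,i)\in I_z}\big|\{\mathbf a\in L(\mathbf u):\pi_{u_iz}(a_i)=y\}\big| .$$
Put $\bar q_z=\sum_yq_z(y)\le\Lambda$ and $\bar L=\mathbb E_{\mathbf u}|L(\mathbf u)|\le\rho$.

Label each $z$ by a maximizer of $q_z$. To label $u$, choose $i$ uniformly, then a uniform $\mathbf u$ with $u_i=u$, then a uniform $\mathbf a\in L(\mathbf u)$, and use $a_i$. If the list is empty, use any label. The expected fraction of satisfied edges is at least $\mathbb E_z\max_yq_z(y)/\Lambda$. Hence
$$\mathbb E_z\max_yq_z(y)\le\Lambda\gamma. \tag{9}$$

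Next let $L_i(u)=\mathbb E[\,|L(\mathbf u)|\mid u_i=u]$. The functions $L_i(u_i)-\bar L$ are the projections of $|L(\mathbf u)|$ onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_i\mathbb E_u(L_i(u)-\bar L)^2\le\Lambda^2$. The number $\bar q_z$ is the average of $L_i(u)$ over $i$ and the neighbors $u$ of $z$. So Jensen's inequality yields
$$\mathbb E_z(\bar q_z-\bar L)^2\le\Lambda^2/J. \tag{10}$$

For fixed $z$ and uniform $\varphi$, the variable $Y_{z,\varphi}$ has mean $\bar q_z/C$. Its variance is at most $\sum_yq_z(y)^2\le\Lambda\max_yq_z(y)$. Since $\bar L/C\le t$, inequalities (9) and (10) give
$$\mathbb E(Y_{z,\varphi}-t)_+\le\big(\mathbb E(Y_{z,\varphi}-\bar L/C)^2\big)^{1/2}\le\Lambda\sqrt{\gamma+1/J}.$$
By (8), the average value of $F$ at the output loads is at most $t+\delta/C$. Seeded outputs and all nodes of the first two layers add at most $\delta Q/C$. This proves Claim 2.

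The two claims and (7) give the required gap. Finally, every node receives total weight at most the constant $K=|\Sigma|^J+1$. Dividing all weights by $K$ and replacing $F(x)$ by $F(Kx)$ normalizes the network without changing the process. □

For $\rho=1$, this shows that the ratio $1/2$ in Corollary 4.7 is optimal for the class of star-shaped distributions, unless $NP\subseteq BPP$. It also shows that the factor $1/\varepsilon$ cannot be replaced by a constant below $1/\varepsilon-1$ when $\varepsilon<1/2$. For concave distributions, in contrast, $O(\log(1/\varepsilon))$ suffices.

## 6 Conclusion and discussion

With arbitrary nonnegative weights and an arbitrarily small loss in coverage, partial seeding has a constant-factor approximation exactly for the star-shaped threshold distributions, assuming efficient sampling and $NP\not\subseteq BPP$. The algorithm rests on the fact that cross-monotone sharing, like submodularity, passes from single nodes to the whole cascade.

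Our results do not improve the ratio for MinPSMC with predetermined requirements, and they leave two classifications unfinished.

The first concerns normalized weights with $F(x)\le x$ for all $x$ near 1. Here the construction of Sect. 3 may need total incoming weight above 1, so further distributions may be tractable.

The second concerns influence maximization. For a distribution that is not star-shaped, Theorem 3.1 gives only a constant gap in influence, so some constant ratio may still be achievable. A natural candidate for the boundary is subadditivity, $F(x+y)\le F(x)+F(y)$.
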